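# Three kernels are better than one: optimal local estimation of the extreme value index

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Kernel choice; local moment estimator; minimax constant; tail index.

*MSC 2020:* Primary 62G32; secondary 62G05, 62C20.

**Abstract.** The local moment estimator of Goegebeur, Guillou, & Osmann (2014) allows a separate kernel for each of its three moments, but is implemented with a common one. We ask what this costs. Consider Pareto-type conditional tails with remainder exponent $r$, whose index and scale are both Hölder of order $s\le1$ in a $p$-dimensional covariate, and put $d=2+1/r+p/s$. Under mild restrictions on the tuning, the best uniform rate is $n^{-1/d}$ with one kernel and $\{n(\ln n)^{\min(p/s,2)}\}^{-1/d}$ with three. The gain comes from adding narrow spikes of logarithmically small mass to the kernels. A plug-in version attains the same rate for short tails with a constant endpoint and index at most $-r$. In the Pareto-type model we also find the minimax length of equal-tailed confidence intervals, with its exact constant. Its order is $\{n(\ln n)^{\min(p/s,2+1/r)}\}^{-1/d}$, so three kernels reach the minimax rate if and only if $p\le2s$. The exponents $r$ and $s$ are treated as known.

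## 1 INTRODUCTION

A conditional extreme value index $\gamma(x)$ is usually estimated from the $k$ largest responses in a window around $x$. For heavy tails, see Daouia et al. (2011), Gardes & Stupfler (2014) and, under serial dependence, Bladt, Glargaard, & Henningsen (2025). Indices of arbitrary sign are treated by Daouia, Gardes, & Girard (2013), Stupfler (2013) and Goegebeur, Guillou, & Osmann (2014), hereafter GGO. The last paper localizes the moment estimator of Dekkers, Einmahl, & de Haan (1989) and has an unusual feature: the log-excess moments of order $0,1,2$ receive their own kernels $K_0,K_1,K_2$. Its limit theorem covers different kernels, but its numerical work takes them equal. Can different kernels do better, and which triple is best?

The limit theorems that we know of require both the tail approximation error and the variation of $\gamma$ over the window to be $O(k^{-1/2})$. Under a Hölder condition of order $s$ and a remainder exponent $r$, they cannot give an error below $n^{-1/d}$, where $d=2+1/r+p/s$. We show that this barrier can be passed when the tail scale is as smooth as the index.

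The reason is that, at a threshold of tail probability $u$, a change in $\gamma$ appears in the *frequency* of exceedances magnified by $\ln(1/u)$. A common kernel cancels this signal. Different kernels retain it, and can use it to remove the bias caused by the variation of $\gamma$. The window can then be widened. For Pareto-type tails we obtain the best rate for one kernel, the best rate for three, and the exact minimax bound for all estimators.

Several ingredients have precedents without covariates. Hall & Welsh (1984) found the optimal rates for the index and the scale, which differ by a logarithm, and Drees (2001) obtained sharp minimax bounds. Estimating $\gamma$ by a log-quantile divided by $\ln(1/u)$ is a classical device; see Gösgens, van Parys, & Zwart (2026) for a recent use. Our optimal weights extend the kernel $(1-t^r)_+$ of Csörgő, Deheuvels, & Mason (1985), and are found by the hardest-subfamily principle of Donoho (1994). The risk criterion is that of Huber (1968). To our knowledge, neither the gain from distinct kernels nor the exact conditional bound has been published.

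Section 2 introduces the model and studies the three-kernel estimator. Section 3 gives the minimax bound and Section 4 discusses examples. All proofs are in Section 5.

## 2 THE THREE-KERNEL ESTIMATOR AND ASYMPTOTIC PROPERTIES

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times(0,\infty)$. Fix a point $x$ and a norm whose unit ball has volume $\kappa_p$. Fix also $s\in(0,1]$, positive constants $r,A,M_\beta,M_\gamma,\bar\beta$ and $\underline\tau<\bar\tau$, and $u_0\in(0,1)$ with $Au_0^r\le\underline\tau/2$.

**Assumption $(\mathcal G)$** *$X$ has a fixed density $g$, with $g(x)>0$ and $g(x')-g(x)=O(\|x'-x\|^s)$.*

**Assumption $(\mathcal K)$** *$K$ is a bounded probability density supported in the unit ball.*

These two assumptions hold throughout. We describe the response through a transform $Z$, with continuous conditional distributions. Let $Q(u;x')$ be the value that $Z$ exceeds with probability $u$ given $X=x'$.

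**Assumption $(\mathcal H)$** *For $x'$ in a fixed neighborhood of $x$ and $0<u\le u_0$,*
$$Q(u;x')=\beta(x')+\tau(x')\ln\frac1u-\int_0^u\varepsilon(v;x')\frac{dv}v,\qquad|\varepsilon(v;x')|\le Av^r. \tag{1}$$
*Here $|\beta|\le\bar\beta$ and $\underline\tau\le\tau\le\bar\tau$. The functions $\beta$ and $\tau$ are $s$-Hölder with constants $M_\beta$ and $M_\gamma$.*

No continuity of $\varepsilon$ is required. We consider two classes of laws satisfying $(\mathcal H)$:

- $\mathcal P_+$ (heavy tails): $Y=e^Z$. Then $\gamma=\tau$, and $e^\beta$ is the tail scale.
- $\mathcal P_-$ (short tails): $Y=y^*\exp(-e^{-Z})$ for an unknown constant endpoint $y^*$. Then $\gamma=-\tau$. For this class we assume $r\le\underline\tau$.

Asymptotic statements are uniform over the class, that is, they hold along every sequence of its members. Put
$$d:=2+\frac1r+\frac ps,\qquad\delta_n(\lambda):=\{n(\ln n)^\lambda\}^{-1/d}.$$

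As in the implementation of GGO, let $\omega_n$ be the $(k_n+1)$-th largest response in the ball $B(x,h_n)$. Their estimator is
$$\widehat\gamma_n(x):=\frac{T_1}{T_0}+1-\frac12\Big(1-\frac{T_1^2}{T_0T_2}\Big)^{-1},\qquad T_j:=\sum_{i:\,Y_i>\omega_n}K_j\Big(\frac{x-X_i}{h_n}\Big)\Big(\ln\frac{Y_i}{\omega_n}\Big)^j. \tag{2}$$
Undefined estimators are set to zero. Write $u_n:=k_n/(nh_n^p)$ and $L_n:=\ln(1/u_n)$.

Let $G(t):=t$ in $\mathcal P_+$ and $G(t):=1-e^{-t}$ in $\mathcal P_-$. Put $\psi_j(\tau):=\mathbb E\,G(\tau E)^j$, with $E$ standard exponential. The first lemma shows that the index affects the frequency of exceedances much more than their size.

**Lemma 1** *Let $v\to0$ and $h^s\ln(1/v)\to0$, and put $q_0:=Q(v;x)$. Uniformly for $\|x'-x\|\le h$ and $j\le6$,*
$$\ln\frac{\mathbb P(Z>q_0\mid X=x')}v=\frac{\tau(x')-\tau(x)}{\tau(x)}\ln\frac1v+O(h^s+v^r),$$
$$\mathbb E[G(Z-q_0)^j\mid Z>q_0,X=x']=\psi_j(\tau(x'))+O(v^r).$$

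Take a second bandwidth $b_n\le h_n$, and set
$$K^*(z):=(h_n/b_n)^pK(h_nz/b_n),\qquad K_j:=(1-\pi_j)K+\pi_jK^*. \tag{3}$$
For heavy tails we choose
$$\pi_j:=j/L_n,\qquad j=0,1,2, \tag{4}$$
which involves no unknown quantity. For short tails, let $\widetilde\tau$ be the absolute value of (2) computed with the common kernel $K$, and choose
$$\pi_0=\pi_2:=0,\qquad\pi_1:=\frac{\widetilde\tau}{2(1+\widetilde\tau)(1+2\widetilde\tau)L_n}. \tag{5}$$
The $K_j$ are probability densities as soon as $L_n\ge2$.

**Theorem 1** *Use (3), with (4) in $\mathcal P_+$ and (5) in $\mathcal P_-$. Suppose that $u_n\to0$, $h_n^sL_n^3\to0$ and $nb_n^pu_n\to\infty$. Then*
$$\widehat\gamma_n(x)-\gamma(x)=\sigma_nN_n+O_{\mathbb P}\Big(b_n^s+\frac{h_n^s}{L_n}+u_n^r\Big),\qquad N_n\xrightarrow{D}N(0,1),$$
*where*
$$\sigma_n^2:=\frac{\kappa_p\|K\|_2^2}{k_n}\Big\{\nu_1+\frac{\nu_2}{L_n^2}\Big(\frac{h_n}{b_n}\Big)^p\Big\}.$$
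*With $\gamma=\gamma(x)$, the constants are $\nu_1=1+\gamma^2$ and $\nu_2=2\gamma^2+4\gamma+8$ in $\mathcal P_+$, while in $\mathcal P_-$*
$$\nu_1=\frac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)},\qquad\nu_2=\frac{2\gamma^2(1-\gamma)}{1-2\gamma}.$$
*In particular, let $\delta=\delta_n(\min(p/s,2))$. If $u_n^r\asymp b_n^s\asymp\delta$ and $h_n^s\asymp\delta\ln n$, the error is $O_{\mathbb P}(\delta)$.*

With this tuning, $\gamma$ may vary over the window by $\ln n$ times the estimation error.

For a common kernel, the same proof gives the error $O_{\mathbb P}(h_n^s+u_n^r+k_n^{-1/2})$, and hence the rate $\delta_n(0)$. Neither rate can be improved by other kernels. Call nonrandom sequences $h_n$, $k_n$ and densities $K_{j,n}$ on the unit ball *admissible* if
$$u_n\to0,\qquad h_n^sL_n\to0,\qquad\max_j\|K_{j,n}\|_\infty^2=o(k_n).$$
The optimal tuning of (3)–(4) is admissible.

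**Theorem 2** *For every admissible choice there is $c>0$ such that the estimator (2) satisfies*
$$\liminf_{n\to\infty}\sup_{\mathcal P_+}\mathbb P\big(|\widehat\gamma_n(x)-\gamma(x)|>c\,\delta_n(\lambda)\big)>0,$$
*with (i) $\lambda=0$ if $K_{0,n}=K_{1,n}=K_{2,n}$, and (ii) $\lambda=\min(p/s,2)$ in general.*

## 3 THE EXACT MINIMAX BOUND

Fix $\alpha\in(0,1/2)$ and let $c_\alpha:=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Let $R_n(\mathcal P)$ be the infimum of those $\delta$ for which some estimator $\check\gamma$ satisfies
$$\mathbb P(\check\gamma-\gamma(x)>\delta)\le\alpha\quad\text{and}\quad\mathbb P(\check\gamma-\gamma(x)<-\delta)\le\alpha\quad\text{throughout }\mathcal P. \tag{6}$$
This is the smallest half-length of a uniformly valid, equal-tailed interval of fixed length. Put
$$\Lambda:=\frac{\ln n}{rd},\qquad C:=\frac{2\kappa_p\Gamma(1+p/s)\Gamma(1+1/r)}{\Gamma(d+1)},$$
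$$I_1:=\frac{ng(x)C}{\bar\tau^2A^{1/r}}\Big(\frac\Lambda{M_\beta}\Big)^{p/s},\qquad I_2:=\frac{ng(x)C}{\bar\tau^2A^{1/r}}\Big(\frac r{r+1}\Big)^{1/r}\frac{\Lambda^{2+1/r}}{M_\gamma^{p/s}},$$
and
$$\Delta:=c_\alpha^{2/d}\Big(I_1^{-1/(d-1)}+I_2^{-1/(d-1)}\Big)^{(d-1)/d}.$$

**Theorem 3** *We have $R_n(\mathcal P_+)/\Delta\to1$ and $\liminf R_n(\mathcal P_-)/\Delta\ge1$.*

Since $\Delta\asymp\delta_n(\min(p/s,2+1/r))$, the best rates $\delta_n(\lambda)$ over $\mathcal P_+$ are as follows.

| Estimators | Best $\lambda$ |
|---|---|
| (2), admissible, one kernel | $0$ |
| (2), admissible, three kernels | $\min(p/s,\,2)$ |
| All estimators | $\min(p/s,\,2+1/r)$ |

For $p\le2s$, the estimator of Theorem 1 attains the minimax rate in both classes. Note also that $I_1=o(I_2)$ when $p/s<2+1/r$. The minimax constant over $\mathcal P_+$ then depends on the Hölder constant of the scale, and not on that of the index being estimated.

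To reach the exact bound, we estimate $\beta(x)$ in a wide window and then read $\gamma(x)$ from quantiles in a narrow one. In both windows the threshold rises with the distance from $x$. Put $\Delta_i:=\{c_\alpha^2/(\Delta I_i)\}^{1/(d-1)}$, so that
$$\Delta_1+\Delta_2=\Delta,\qquad I_1\Delta_1^d+I_2\Delta_2^d=c_\alpha^2. \tag{7}$$
Define $h,b,u_1,u_2$ by
$$M_\beta h^s=\Lambda\Delta_1,\qquad Au_1^r=\Delta_1,\qquad M_\gamma b^s=\Delta_2,\qquad Au_2^r=\frac r{r+1}\Lambda\Delta_2. \tag{8}$$

For a set $S$ containing $N_S$ covariates, let $\widehat Q(u;S)$ be the $\lceil N_Su\rceil$-th largest of the corresponding $\ln Y_i$. Fix a large integer $m$, and put $t_j:=j/m$ and $S_l:=\{z:t_{l-1}<\|z\|\le t_l\}$. For $2\le l\le m$ and $1\le j\le m$, take two systems of weights, each summing to one:
$$w_{lj}\propto|S_l|(1-t_l^s-t_j^r)_+,\qquad w'_{lj}\propto|S_l|\,t_j^r\,\mathbf 1\{t_l^s+t_j^r\le1\}.$$
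Set
$$\widehat\tau_{lj}:=\frac{\widehat Q(u_1t_j;x+hS_l)-\widehat Q(u_1t_{j+1};x+hS_l)}{\ln(t_{j+1}/t_j)},$$
$$\widehat\beta:=\sum_{l,j}w_{lj}\Big\{\widehat Q(u_1t_j;x+hS_l)-\widehat\tau_{lj}\ln\frac1{u_1t_j}\Big\},\qquad\check\gamma_m:=\sum_{l,j}w'_{lj}\frac{\widehat Q(u_2t_j;x+bS_l)-\widehat\beta}{\ln\{1/(u_2t_j)\}}.$$
We prove that for each $\eta>0$ there is an $m$ such that $\check\gamma_m$ eventually satisfies (6) over $\mathcal P_+$ with $\delta=(1+\eta)\Delta$.

## 4 EXAMPLES

The Burr model simulated by GGO has $Q(u;x')=\gamma(x')\{\ln(1/u)+r^{-1}\ln(1-u^r)\}$, with $r=-\rho$ and Lipschitz $\gamma$. It belongs to $\mathcal P_+$, with $s=1$ and suitable constants. Their reversed Burr model has a constant endpoint and belongs to $\mathcal P_-$, with $r$ a local lower bound for $\min(|\rho|,|\gamma|)$. Their simulations have $p=1$ and their earthquake application has $p=2$. For $s=1$, these are exactly the dimensions in which three kernels attain the minimax rate over $\mathcal P_+$.

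Take for instance $p=s=r=1$ and heavy tails. When $\gamma$ has a nonzero slope and the remainder has exact order $u$, the conditions of Theorem 2 in GGO permit at best the order $(\ln n/n)^{1/4}$. The best uniform rate for one kernel is $n^{-1/4}$. Three kernels give $(n\ln n)^{-1/4}$, and
$$R_n(\mathcal P_+)\sim\Big(\frac{24\,c_\alpha^2\,\bar\tau^2AM_\beta}{g(x)\,n\ln n}\Big)^{1/4}.$$

These gains are logarithmic, and we make no claim about moderate sample sizes. The results do not cover $\gamma(x)=0$, a moving endpoint, or adaptation to the parameters of the class.

## 5 PROOFS

### 5.1 Proof of Lemma 1

Put $v':=\mathbb P(Z>q_0\mid X=x')$. By (1), $Q(v;x')-q_0\to0$. The slope of $Q$ with respect to $\ln(1/u)$ is at least $\underline\tau/2$, so $v'/v\to1$. The equation $Q(v';x')=Q(v;x)$ now gives
$$\tau(x')\ln(v'/v)=\beta(x')-\beta(x)+\{\tau(x')-\tau(x)\}\ln(1/v)+O(v^r).$$
Since $h^{2s}\ln(1/v)=o(h^s)$, the first claim follows.

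The conditional excess is distributed as $Q(v'e^{-E};x')-Q(v';x')=\{\tau(x')+O(v^r)\}E$. The second claim follows because $G$ is 1-Lipschitz on $[0,\infty)$ and $G(0)=0$. ∎

### 5.2 Proof of Theorem 1

We drop the index $n$, and write $\tau=\tau(x)$ and $\gamma=\gamma(x)$.

*Reduction to sample means.* This step also applies to every admissible choice. Let $q_0$ be the threshold on the $Z$ scale and $v:=\mathbb P(Z>q_0\mid X=x)$, evaluated at the observed $q_0$. For fixed $t>0$, the number of observations in the ball that exceed $Q(tu;x)$ is binomial. By Lemma 1, its mean is asymptotic to $t\kappa_pg(x)k$. Hence $v/u\to1/\{\kappa_pg(x)\}$ in probability. We may therefore condition on $q_0$ and treat $v\asymp u$ as nonrandom.

Taken in random order, the $k$ exceedances are then independent and identically distributed. Put
$$a(z):=\tau(x-hz)-\tau,\qquad1+\ell(z):=\frac{g(x-hz)\,\mathbb P(Z>q_0\mid X=x-hz)}{g(x)v}.$$
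By Lemma 1, $\ell\to0$ uniformly. The variables $V_i:=(x-X_i)/h$ have density $(1+\ell)/c_n$ on the unit ball, where $c_n\to\kappa_p$. Define
$$\overline T_j:=\frac{c_n}k\sum_{i=1}^kK_j(V_i)G(Z_i-q_0)^j.$$
For nonrandom kernels, Lemma 1 gives
$$\mu_j:=\mathbb E\overline T_j=\int K_j(1+\ell)\{\psi_j(\tau+a)+O(u^r)\},\qquad\operatorname{Var}\overline T_j=O(\|K_j\|_2^2/k). \tag{9}$$

In $\mathcal P_+$ we have $\widehat\gamma=f(\overline T)$, where $f$ is the function in (2). In $\mathcal P_-$, let $f$ omit the first term of (2). The log-excesses are then $e^{-q_0}G(Z_i-q_0)$, and $e^{-q_0}=O(u^\tau)=O(u^r)$. Thus $\widehat\gamma=f(\overline T)+O_{\mathbb P}(u^r)$.

Let $\psi=(\psi_0,\psi_1,\psi_2)$ and $f_j:=\psi_j\,\partial_jf(\psi)$, evaluated at $\tau$. Differentiation gives
$$(f_0,f_1,f_2)=\begin{cases}(1-\gamma,\ \gamma-2,\ 1)&\text{in }\mathcal P_+,\\(1-\gamma)(1-2\gamma)\,(1,-2,1)&\text{in }\mathcal P_-.\end{cases}$$
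For the moment, replace $\widetilde\tau$ by $\tau$ in (5). Then
$$\sum_jf_j=0,\qquad\sum_jf_j\frac{\psi_j'}{\psi_j}=\frac\gamma\tau,\qquad L\sum_jf_j\pi_j=\gamma. \tag{10}$$
The second identity is the derivative of $f(\psi(\tau))=\pm\tau$. The third is the reason for the choices (4) and (5).

*Bias.* Since $h^sL^3\to0$ and $\ln(1/v)=L+O(1)$, Lemma 1 and $(\mathcal G)$ yield $\ell=aL/\tau+O(h^s+u^r)$. Using $\pi_j=O(1/L)$ in (9), we obtain
$$\frac{\mu_j}{\psi_j}=1+\int K\ell+\frac{\psi_j'}{\psi_j}\int Ka+\frac{\pi_jL}\tau\int(K^*-K)a+O\Big(\frac{h^s}L+u^r\Big).$$
The quadratic Taylor remainder of $f$ is $O((Lh^s+u^r)^2)=O(h^s/L+u^r)$. By (10), the terms in $\int K\ell$ and $\int Ka$ cancel, leaving
$$f(\mu)-\gamma=\frac\gamma\tau\int K^*a+O\Big(\frac{h^s}L+u^r\Big)=O\Big(b^s+\frac{h^s}L+u^r\Big).$$
With all $\pi_j=0$, the same calculation and (9) give the error $O_{\mathbb P}(h^s+u^r+k^{-1/2})$. In particular, this bounds $\widetilde\tau-\tau$.

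*Fluctuation.* By (9), $\overline T_j-\mu_j=O_{\mathbb P}(\sigma_n)$, and $\sigma_n\to0$. Up to $o_{\mathbb P}(\sigma_n)$, the difference $f(\overline T)-f(\mu)$ is therefore the centered mean of $k$ copies of
$$c_n\{K(V)\Pi_1+L^{-1}(K^*-K)(V)\Pi_2\},$$
where
$$\Pi_1:=\sum_jf_j\frac{G(Z-q_0)^j}{\psi_j},\qquad\Pi_2:=L\sum_jf_j\pi_j\frac{G(Z-q_0)^j}{\psi_j}.$$
We have $\psi_j=j!\tau^j$ in $\mathcal P_+$ and $\psi_j=j!\tau^j/\prod_{i=1}^j(1+i\tau)$ in $\mathcal P_-$. Lemma 1 then gives $\mathbb E(\Pi_i^2\mid V)=\nu_i+o(1)$ uniformly.

The summand has mean $o(1)$. Its cross terms contribute $O(1/L)$ to the second moment, because $\int KK^*\le\|K\|_\infty$. Its variance is thus asymptotic to $k\sigma_n^2$. Its third absolute moment is $O(1+(h/b)^{2p}L^{-3})$, so the Lyapunov ratio is $O((nb^pu)^{-1/2})\to0$.

*Plug-in.* Restoring $\widetilde\tau$ in (5) changes $\overline T_1$ by
$$O_{\mathbb P}\Big(\frac{h^s+u^r+k^{-1/2}}L\Big)\,O_{\mathbb P}\big(Lh^s+u^r+(nb^pu)^{-1/2}\big)=o_{\mathbb P}\Big(\frac{h^s}L+u^r+\sigma_n\Big).$$
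This proves the expansion. For the stated tuning, $\sigma_n^2\asymp(n\delta^{d-2})^{-1}(L^{-p/s}+L^{-2})\asymp\delta^2$. ∎

### 5.3 Proof of Theorem 2

Fix $\tau_0\in(\underline\tau,\bar\tau)$ with $\tau_0(1+r)\ne r$.

*The error is at least of order $u^r$.* Take the two covariate-free models with $\beta=0$, $\tau=\tau_0$ and $\varepsilon(v)=\pm Av^r$. Generate them from the same covariates and uniform variables. Their ranks agree, and their excesses are
$$\tau_0E_i\pm Av^r(1-e^{-rE_i})/r,$$
with independent standard exponential $E_i$. By admissibility, the kernel-weighted means obey the law of large numbers. The mean value theorem then shows that the two estimates differ by
$$2Av^r\Big\{\frac{\tau_0-2}{\tau_0(1+r)}+\frac{2+r}{\tau_0(1+r)^2}+o_{\mathbb P}(1)\Big\}=2Av^r\Big\{\frac{\tau_0(1+r)-r}{\tau_0(1+r)^2}+o_{\mathbb P}(1)\Big\}.$$
Both models have index $\tau_0$. In one of them, the error therefore exceeds $cu^r$ with probability at least $1/2-o(1)$.

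*Case (i).* Write $K$ for the common kernel. Take $\beta=\varepsilon=0$ and $\tau(x')=\min(\tau_0+M_\gamma\|x'-x\|^s,\bar\tau)$. The remainder in (9) vanishes, so $\mu_j/\mu_0=\int\widetilde K\psi_j(\tau_0+a)$ for a single density $\widetilde K=K(1+o(1))$. Hence
$$f(\mu)-\tau_0\sim\int Ka=\frac{M_\gamma}2\varrho^s,\qquad\text{where }\varrho^s:=2h^s\int K(z)\|z\|^sdz.$$
As in Section 5.2, $f(\overline T)-f(\mu)$ is asymptotically centered normal, with variance of order $\|K\|_2^2/k$. The Lyapunov ratio is $O(\|K\|_\infty/\sqrt k)\to0$.

By Markov's inequality, $K$ gives mass at least $1/2$ to the ball of radius $\varrho/h$. The Cauchy–Schwarz inequality then gives $\|K\|_2^2/k\ge c/(n\varrho^pu)$. Together with the first step, this shows that, with probability bounded away from zero, the worst error is at least a constant times
$$M:=\max\{u^r,\varrho^s,(n\varrho^pu)^{-1/2}\}.$$
Finally, $n^{-1}\le M^2\varrho^pu\le M^d$.

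*Case (ii).* For $p\le2s$ the claim follows from Theorem 3, which is proved independently below. Otherwise put $\delta:=\delta_n(2)$. By the first step we may assume $u\le\delta^{1/r}$. Compare the two models with $\beta=\varepsilon=0$ and
$$\tau(x')=\tau_0,\qquad\tau(x')=\tau_0+(c\delta-M_\gamma\|x'-x\|^s)_+.$$
Define $\bar q$ by $e^{-\bar q/\tau_0}=2\delta^{1/r}/\{\kappa_pg(x)\}$. In both models $q_0>\bar q$ with probability tending to one. On that event, (2) is determined by the censored data $(X_i,\max(Z_i,\bar q))$.

An exponential variable with mean $\tau\in[\tau_0,\tau_0+c\delta]$, censored in this way, has Fisher information $O(\bar q^2e^{-\bar q/\tau})=O(\delta^{1/r}\ln^2n)$. The squared Hellinger distance between the two censored samples is therefore
$$O\big(n(c\delta)^{2+p/s}\delta^{1/r}\ln^2n\big)=O(c^{2+p/s}).$$
For small $c$, their total variation distance is below $1/2$. The two values of $\gamma(x)$ differ by $c\delta$, and the claim follows. ∎

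### 5.4 Proof of Theorem 3

We write $\widetilde O$ for a bound up to a power of $\ln n$. All the quantities in (8) equal $n^{-1/d}$ up to such powers, so $\ln(1/u_i)\sim\Lambda$. The definitions also give
$$(h/b)^s\asymp\Lambda^{(3+2/r)/(d-1)}\to\infty$$
and
$$I_1\Delta_1^{d-2}=\frac{ng(x)C}{\bar\tau^2}h^pu_1,\qquad I_2\Delta_2^{d-2}=\frac{ng(x)C}{\bar\tau^2}\Lambda^2b^pu_2. \tag{11}$$

On $\mathbb R^p\times(0,\infty)$, let $W(z,t):=(1-\|z\|^s-t^r)_+$ and $W^*(z,t):=t^r\mathbf 1\{W(z,t)>0\}$. Dirichlet integrals give
$$\iint W^2=C,\qquad\iint W=r\iint W^*=\frac{dC}2. \tag{12}$$
Under the density proportional to $W$, the vector $(\|z\|^s,t^r,W)$ is Dirichlet$(p/s,1/r,2)$. Under the density proportional to $W^*$, it is Dirichlet$(p/s,1+1/r,1)$. Consequently
$$\frac{\iint(\|z\|^s+t^r)W}{\iint W}=\frac{\iint\{\|z\|^s+t^r/(r+1)\}W^*}{\iint W^*}=1-\frac2d. \tag{13}$$

**Upper bound.** Fix $m$. Since $b/h\to0$ and $l\ge2$, the sets $x+hS_l$ and $x+bS_l$ are eventually all disjoint.

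*Local quantiles.* Let $S$ be one of these sets and $u\in\{u_1,u_2\}$ the corresponding level. By (11), $n|S|u\to\infty$. Put $\overline Q(v;S):=\mathbb E[Q(v;X)\mid X\in S]$.

For $v\asymp u$ and $x'\in S$ we have $Q(v;x')-\overline Q(v;S)=O(e_n)$, for a sequence $e_n=\widetilde O(n^{-1/d})$. At these levels the hazard rate of $Z$ is $1/\tau(x)+O(e_n)$. Thus, for $|y|\le1$,
$$\mathbb P(Z>\overline Q(v;S)+y\mid X=x')=v\exp\Big\{-\frac{y+\overline Q(v;S)-Q(v;x')}{\tau(x)}+O(e_n|y|+e_n^2)\Big\}.$$
On averaging over $X\in S$, the linear term in $\overline Q-Q$ vanishes. The result is $v\exp\{-y/\tau(x)+O(e_n|y|+e_n^2)\}$.

Invert this relation and use the joint asymptotic normality of intermediate uniform order statistics. This gives
$$\widehat Q(ut_j;S)=\overline Q(ut_j;S)+\widetilde O(n^{-2/d})+\frac{\tau(x)\,\xi_{S,j}}{\sqrt{ng(x)|S|u}}, \tag{14}$$
where the $\xi_{S,j}$ converge jointly in law to $B_S(t_j)/t_j$. The $B_S$ are independent Brownian motions, because the samples in disjoint sets are independent given their sizes. The remainder in (14) is negligible in what follows.

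*Bias.* Replace $\widehat Q$ by $\overline Q$. By (1), the average of $\tau$ cancels exactly in each summand of $\widehat\beta$. That summand differs from $\beta(x)$ by at most
$$M_\beta(ht_l)^s+\Lambda A(u_1t_{j+1})^r(1+o(1))=\Lambda\Delta_1\{t_l^s+t_{j+1}^r+o(1)\}.$$
With $\beta(x)$ in place of $\widehat\beta$, a summand of $\check\gamma_m$ differs from $\gamma(x)$ by at most
$$M_\gamma(bt_l)^s+\frac{M_\beta b^s+A(u_2t_j)^r/r}{\ln\{1/(u_2t_j)\}}=\Delta_2\Big\{t_l^s+\frac{t_j^r}{r+1}+o(1)\Big\}.$$
The coefficient of $\widehat\beta$ in $\check\gamma_m$ is asymptotic to $-1/\Lambda$. Let $\eta_m$ denote quantities that tend to zero as $m\to\infty$. By Riemann approximation, (13) and (7), the total bias is at most
$$\{1-2/d+\eta_m+o(1)\}\Delta.$$

*Variance.* The leading noise in $\widehat\beta/\Lambda$ comes from the $\widehat\tau_{lj}$. The process $B(t)/t$ has independent increments, with variances $1/t_j-1/t_{j+1}$. Moreover,
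$$\frac{1/t_j-1/t_{j+1}}{\ln^2(t_{j+1}/t_j)}=m\{1+O(1/j)\}.$$
By (14) and (12), the asymptotic variance from the wide window is
$$\frac{\tau(x)^2}{ng(x)h^pu_1}\,\frac{\iint W^2}{(\iint W)^2}(1+\eta_m)=\frac{\tau(x)^2}{ng(x)h^pu_1}\,\frac{4(1+\eta_m)}{d^2C}.$$
For the narrow window, integration by parts gives
$$\int W^*(z,t)\frac{B(t)}t\,dt=\frac1r\int W(z,t)\,dB(t).$$
By (12), its variance has the same form, with $\Lambda^2b^pu_2$ in place of $h^pu_1$. By (11), the total is at most
$$\frac{4(1+\eta_m)}{d^2}\sum_{i=1}^2\frac1{I_i\Delta_i^{d-2}}=(1+\eta_m)\Big(\frac{2\Delta}{dc_\alpha}\Big)^2.$$
The noise is asymptotically centered normal, and the bias plus $c_\alpha$ standard deviations is at most $(1+\eta_m+o(1))\Delta$. Taking $m$ large proves the upper bound.

**Lower bound.** It suffices to treat $\mathcal P_+$, since fixing $y^*$ in $\mathcal P_-$ gives the same experiment in terms of $Z$. Fix $\theta_0\in(0,1)$, and $\tau_0\in(\underline\tau,\bar\tau)$ with $\theta_0\bar\tau<\tau_0$. We build a wide perturbation that moves the scale and a narrow one that leaves it fixed.

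*The wide perturbation.* For $0\le a\le A$, let
$$\chi(a):=\int_0^1\min(a,Av^r)\frac{dv}v=\frac ar\Big(1+\ln\frac Aa\Big).$$
This function is increasing and concave. Define $a_1$ and $\phi_1$ by
$$\chi(a_1(x'))=(\Lambda\Delta_1-M_\beta\|x'-x\|^s)_+,\qquad\phi_1(v;x'):=(a_1(x')-Av^r)_+.$$
For fixed $c>0$ we have $\chi(c\Delta_1)\sim c\Lambda\Delta_1$. Hence $a_1(x+hz)/\Delta_1\to(1-\|z\|^s)_+$ boundedly, and
$$\iint\phi_1^2\sim Ch^pu_1\Delta_1^2. \tag{15}$$
Since $\chi'(a_1(x))\sim\Lambda$, the Hölder constant of $a_1$ is $O(1/\Lambda)$.

*The narrow perturbation.* Put $a_2(x'):=(\Delta_2-M_\gamma\|x'-x\|^s)_+$. Set $\phi_2=0$ where $a_2=0$. Elsewhere, let $v_0=v_0(x')\in(0,1)$ solve
$$Av_0^r(1/r+1-v_0)=a_2\{\ln(1/v_0)-1+v_0\}. \tag{16}$$
The left side increases from zero and the right side decreases from infinity to zero. So $v_0$ is unique, and it increases with $a_2$. Define
$$\phi_2(v;x'):=\begin{cases}a_2+Av^r,&v\le v_0,\\(a_2+Av_0^r)\,v_0/v,&v_0<v\le1.\end{cases}$$
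Equation (16) says precisely that $\int_0^1(\phi_2-a_2)\,dv/v=0$. It also shows that $v_0(x+bz)/u_2\to(1-\|z\|^s)^{1/r}$ boundedly for $\|z\|<1$, and that $a_2=o(Av_0^r)$ uniformly. Therefore
$$\int_0^1\phi_2^2\,dv\sim A^2v_0^{2r+1}\frac{2r+2}{2r+1}\sim u_2\Lambda^2\Delta_2^2\int W^2(z,t)\,dt,$$
and
$$\iint\phi_2^2\sim Cb^pu_2\Lambda^2\Delta_2^2. \tag{17}$$

Put $\phi:=\phi_1+\phi_2$. Only a fraction $O((b/h)^p)$ of (15) comes from the support of $\phi_2$, so the cross term is negligible by the Cauchy–Schwarz inequality. From (7), (11), (15) and (17),
$$n\iint g(x')\phi^2(v;x')\,dv\,dx'\to c_\alpha^2\bar\tau^2. \tag{18}$$

*A subfamily of $\mathcal P_+$.* For $|\theta|\le\theta_0$, set
$$Q_\theta(u;x'):=\tau_0\ln\frac1u+\theta H(u;x'),\qquad H(u;x'):=\int_u^1\phi(v;x')\frac{dv}v.$$
We have $|\phi|+|u\,\partial_u\phi|=\widetilde O(n^{-1/d})$ almost everywhere. For large $n$, these are therefore upper quantile functions, with common support $[0,\infty)$. They satisfy (1) with
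$$\tau=\tau_0+\theta(a_1+a_2),\qquad\beta=-\theta\chi(a_1),\qquad\varepsilon=\theta(\phi-a_1-a_2).$$
The Hölder conditions hold for large $n$, because $\theta_0<1$. So does the bound on $\varepsilon$, because
$$-Av^r\le\phi_1-a_1\le0,\qquad-o(1)Av^r\le\phi_2-a_2\le Av^r.$$
The family thus lies in $\mathcal P_+$, and $\gamma_\theta(x)=\tau_0+\theta\Delta(1+o(1))$.

*Its score.* Put $q_\theta:=\tau_0+\theta\phi$. At the point $Q_\theta(u;x')$, the conditional density is $u/q_\theta$ and the $\theta$-derivative of the survival function is $uH/q_\theta$. At each fixed point the density is Lipschitz in $\theta$. The score is
$$\partial_u\Big(\frac{uH}{q_\theta}\Big)=\frac{H-\phi}{q_\theta}-\frac{\theta Hu\,\partial_u\phi}{q_\theta^2},$$
where $u$ is uniform given $X$. Integration by parts gives $\int H^2du=2\int H\phi\,du$. Hence
$$\int(H-\phi)^2du=\int\phi^2du,\qquad\int H^2du\le4\int\phi^2du.$$
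By (18), the centered score $\mathcal S_\theta$ of the whole sample has variance tending to $\varsigma^2$, where $\varsigma:=c_\alpha\bar\tau/\tau_0$, uniformly in $\theta$.

An individual score is at most $\widetilde O(n^{-1/d})(1+\ln(1/u))$ in absolute value. Splitting its third moment at $u=n^{-2}$ verifies Lyapunov's condition. So $\mathcal S_\theta\xrightarrow{D}N(0,\varsigma^2)$ uniformly in $\theta$. Since the variances are bounded, the quantile functions also converge in $L^1$.

*Conclusion.* For any estimator $\check\gamma$, put $J(\theta):=\mathbb P_\theta(\check\gamma>\tau_0)$. This function is absolutely continuous. Among events of a given probability, the integral of $\mathcal S_\theta$ is largest on an upper tail. Hence, almost everywhere,
$$J'(\theta)=\mathbb E_\theta[\mathcal S_\theta\mathbf 1\{\check\gamma>\tau_0\}]\le\varsigma\,\Phi'(\Phi^{-1}(J(\theta)))+o(1),$$
uniformly in $\theta$ and in the estimator. Thus $(\Phi^{-1}\circ J)'\le\varsigma+o(1)$ wherever $\alpha\le J\le1-\alpha$.

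Since $2\theta_0\varsigma<2c_\alpha$, for large $n$ we cannot have both $J(-\theta_0)\le\alpha$ and $J(\theta_0)\ge1-\alpha$. Condition (6) with $\delta<\gamma_{\theta_0}(x)-\tau_0$ would imply both. Therefore $R_n\ge\theta_0\Delta(1+o(1))$, and letting $\theta_0\uparrow1$ completes the proof. ∎
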